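\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pnorm}[2]{\lVert#1\rVert_{#2}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\val}{val}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Mixed block estimators]{Local minimax theory for mixed block estimators in multiple isotonic regression}
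\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The max-min and min-max block estimators in multiple isotonic regression are the two pure-strategy values of a zero-sum game whose payoffs are averages of the responses over rectangles. We study the value $\tilde f_n$ of this game in mixed strategies. It is monotone, has no tuning parameter, is computed by linear programming, and equals the least squares estimator in dimension one. We show that on every lattice design in every dimension $d$, for every monotone function $f$ and every design point $x$,
\begin{align*}
\E\abs{\tilde f_n(x)-f(x)}\leq C_d\,\omega(f,x).
\end{align*}
Here $\omega(f,x)$ is the local modulus of continuity, which is the order of the local minimax risk at $f$ under Gaussian errors. The bound is non-asymptotic, has no logarithmic factor, and requires no smoothness of $f$ and only two moments of the errors. A parallel bound holds for random designs. At regular points of a balanced lattice, $\tilde f_n$ has a symmetric limit distribution at the rate $n^{1/(d+2)}$.

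For i.i.d. sub-Gaussian errors a second game reduces $C_d$ to $25\sqrt d$, while no estimator can have a constant of smaller order than $\sqrt{\log d}$. The existing block estimators admit no such bound. They lose a factor $(\log n)^{(d-1)/2+o(1)}$ for fixed $d\geq2$, and a power of $n$ when $d$ grows. Without a restriction on the design, every estimator can lose a power of $n$, already for $d=2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

A main attraction of shape restrictions is that they let an estimator adapt to the unknown function without tuning. For estimation at a point, adaptation has been established at two levels of generality.

The first concerns a prescribed list of local behaviors. For instance, the univariate isotonic least squares estimator (LSE) has error of order $n^{-\alpha/(2\alpha+1)}$ at a point where the increments of the regression function vanish to order $\alpha$ \cite{Wright}. It does not use $\alpha$, and it avoids the logarithmic penalty that is unavoidable without a shape restriction \cite{BrownLow,Lepski}.

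The second dispenses with the list. For a class $\F$, design points $X_1,\ldots,X_n$ and noise level $\sigma$, the \emph{local modulus of continuity} at $f\in\F$ is
\begin{align}\label{def:modulus}
\omega(f,x)\equiv\sup\bigg\{\abs{g(x)-f(x)}:\ g\in\F,\ \sum_{i=1}^n\big(g(X_i)-f(X_i)\big)^2\leq\sigma^2\bigg\}.
\end{align}
Under Gaussian errors, an error of this order is unavoidable even when the truth is known to be either $f$ or an extremal $g$. One then asks for a single procedure whose error is of order $\omega(f,x)$ at \emph{every} $f\in\F$. In dimension one this is possible. Cator \cite{Cator} showed that the isotonic LSE attains the optimal rate function by function. Cai, Low and Xia \cite{CLX} constructed confidence intervals of length of order $\omega$ for monotone and for convex functions, and Cai and Low \cite{CaiLow} treated estimation of convex functions. See also \cite{CGW} for support functions.

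This paper answers the same question for estimation of monotone functions of several variables. Consider first the model
\begin{align}\label{model}
Y_y=f(y)+\xi_y,\qquad y\in\Lat\equiv\prod_{k=1}^d\{1,\ldots,n_k\},\qquad n\equiv\abs{\Lat},
\end{align}
where $f$ belongs to the class $\F$ of functions that are nondecreasing in each coordinate. Write $\bar Y|_{[u,v]}$ for the average response over the block $[u,v]$. The max-min and min-max block estimators of Fokianos, Leucht and Neumann \cite{FLN} are
\begin{align}\label{def:pure}
\hat f_n^-(x)\equiv\max_{u\leq x}\min_{v\geq x}\bar Y|_{[u,v]},\qquad
\hat f_n^+(x)\equiv\min_{v\geq x}\max_{u\leq x}\bar Y|_{[u,v]}.
\end{align}
Han and Zhang \cite{HZ} found the limit distribution of $\hat f_n^-$ at points where $f$ has a suitable anisotropic Taylor expansion, and proved that its rate at such points is locally asymptotically minimax. Their work is the starting point of this paper. Deng and Zhang \cite[Theorem 1]{DZ} gave a pointwise bound for arbitrary $f\in\F$, in terms of the best single block on each side of $x$. Confidence intervals and bands that adapt to local smoothness are developed in \cite{DMS,DHZ,KK}. To our knowledge, no estimator was known to attain (\ref{def:modulus}) over $\F$ for any $d\geq2$.

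The difficulty is geometric. The cheapest way to raise $f(x)$ to a level $\theta$ is to modify $f$ on $\{v\geq x:f(v)<\theta\}$. This is an interval when $d=1$, but it can be any lower set of the orthant above $x$ when $d\geq 2$. The two standard estimators fail for opposite reasons.
\begin{enumerate}
\item[(O1)] The LSE searches over all upper and lower sets \cite{RWD}, and these are too many. For $d\geq3$, on a balanced lattice with standard Gaussian errors, its total squared risk at $f=0$ is at least of order $n^{1-2/d}$ \cite{HWCS}, whereas $\sum_x\omega(0,x)^2\leq2(1+\log n)^d$.
\item[(O2)] The estimators (\ref{def:pure}) search over blocks, and these are too few. A lower set can be much larger than every block it contains. Theorem \ref{thm:pure} below shows that this causes a real loss.
\end{enumerate}

We keep the blocks and change the way they are combined. View (\ref{def:pure}) as a game in which one player chooses the lower corner $u$, the other chooses the upper corner $v$, and the payoff is $\bar Y|_{[u,v]}$. For $d\geq2$ the two values in (\ref{def:pure}) can differ \cite{DZ}, and it is customary to report their midpoint \cite{DHZ,DZ}. We use instead the value in mixed strategies. For $Z\in\R^{\Lat}$ let
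\begin{align}\label{def:val}
\val_x(Z)\equiv\max_p\min_q\sum_{u\leq x}\sum_{v\geq x}p_uq_v\bar Z|_{[u,v]}
=\min_q\max_p\sum_{u\leq x}\sum_{v\geq x}p_uq_v\bar Z|_{[u,v]},
\end{align}
where $p$ and $q$ range over probability vectors. The equality is von Neumann's minimax theorem. The \emph{mixed block estimator} is
\begin{align}\label{def:mixed}
\tilde f_n(x)\equiv\val_x(Y).
\end{align}
Our main result is that
\begin{align}\label{eqn:main}
\E\abs{\tilde f_n(x)-f(x)}\leq C_d\,\omega(f,x)\qquad\text{for all }\Lat,\ f\in\F\text{ and }x\in\Lat.
\end{align}
Thus \emph{adaptation to every monotone function costs only a constant factor, in every dimension}. The function may have jumps, flat regions of any shape or degenerate contact of any order. The point may lie on the boundary, and the lattice may be arbitrarily unbalanced. We prove a parallel result for random designs, and a limit theorem for $\tilde f_n$ with the same normalization as in the regular case of \cite{HZ}.

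The constant we obtain for $\tilde f_n$ is exponential in $d$, but this is not intrinsic to the problem. A second game, with payoff $Y_{u+v-x}$, satisfies (\ref{eqn:main}) with $C_d=25\sqrt d$ for i.i.d. sub-Gaussian errors. The difference matters in factorial designs with many factors. We exhibit lattices on which the estimators (\ref{def:pure}) exceed the benchmark by a factor $n^{1/8-o(1)}$, while the second game stays within $O(\sqrt{\log n})$ of it.

Mixing works because it resolves (O1) and (O2) at once. For a fixed $q$ the opponent's best reply is still a single corner, so the stochastic error is a maximum over a $d$-parameter family. Yet for any lower set $L$, a mixture of the blocks inside $L$ has variance of order $\sigma^2/\abs L$. The proof of these two facts rests on the inequalities of Hardy and Hilbert.

Several ideas are borrowed. Weights proportional to the least favorable perturbation come from the theory of affine minimax estimation \cite{Donoho}. The second game convolves two kernels in order to compare them, as Goldenshluger and Lepski \cite{GL} do. The limit theorem uses the stationarity of the limit problem, which Groeneboom \cite{Groeneboom} exploited for $d=1$. The lower bounds for arbitrary estimators use sparse mixtures \cite{Baraud} and a change of measure as in \cite{BrownLow}.

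Section \ref{sec:theory} states the upper bounds and the limit theorem, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:outline} outlines the proofs, and Section \ref{sec:discussion} lists what remains open. The proofs occupy Sections \ref{sec:proof_main}--\ref{sec:aux}.

\subsection{Notation}

Inequalities between vectors, products of vectors, and the operations $\wedge,\vee,\lfloor\cdot\rfloor,\lceil\cdot\rceil$ are taken coordinatewise. We write $\bm1=(1,\ldots,1)$, $\bm n=(n_1,\ldots,n_d)$, $e_k$ for the $k$th unit vector, and $[u,v]=\{y:u\leq y\leq v\}$. For a finite set $A$, $\abs A$ is its cardinality, $Z(A)\equiv\sum_{y\in A}Z_y$ and $\bar Z|_A\equiv Z(A)/\abs A$. Indicators are denoted by $\ind$, and $a_\pm\equiv(\pm a)\vee0$. The norm $\pnorm{\cdot}{r}$ is the unnormalized $\ell_r$ norm of a vector, and $\pnorm{\cdot}{L_r}$ is the $L_r$ norm of a random variable. The symbols $c,C$ denote positive constants that depend at most on $d$ and may change between occurrences. Weak convergence is written $\rightsquigarrow$.

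\section{Local minimax theory}\label{sec:theory}

\subsection{Assumptions}

Nothing beyond monotonicity is assumed of $f$. We consider two designs, with $\sigma>0$ in both.

\begin{assumption}[Lattice design]\label{ass:lattice}
Model (\ref{model}) holds with $f\in\F$. The errors are independent, with mean zero and variances at most $\sigma^2$.
\end{assumption}

Every product of finite subsets of $\R$ is order-isomorphic to some $\Lat$, so the spacing of the design points plays no role.

\begin{assumption}[Random design]\label{ass:random}
We observe $Y_i=f(X_i)+\xi_i$, $1\leq i\leq n$, where $f$ is coordinatewise nondecreasing on $[0,1]^d$. The $X_i$ are i.i.d. with a density on $[0,1]^d$ that lies between $\Lambda^{-1}$ and $\Lambda$. Given the design, the errors are independent, with mean zero and variances at most $\sigma^2$.
\end{assumption}

On a lattice the modulus is explicit. Let
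\begin{align*}
\omega_\pm(f,x)\equiv\sup\big\{\pm\big(g(x)-f(x)\big):\ g\in\F,\ \pnorm{g-f}{2}\leq\sigma\big\},
\end{align*}
so that $\omega=\omega_+\vee\omega_-$. For $\theta\in\R$ define
\begin{align}\label{def:Delta}
\Delta(\theta)\equiv\bigg(\sum_{v\geq x}\big(\theta-f(v)\big)_+^2+\sum_{u\leq x}\big(f(u)-\theta\big)_+^2\bigg)^{1/2}.
\end{align}
At most one of the two sums is nonzero.

\begin{lemma}\label{lem:modulus}
Let $f\in\F$ and $x\in\Lat$.
\begin{enumerate}
\item We have $\Delta(\theta)=\min\{\pnorm{g-f}{2}:g\in\F,\ g(x)=\theta\}$, and $\omega_\pm(f,x)$ is the unique $t>0$ with $\Delta(f(x)\pm t)=\sigma$.
\item If $g\in\F$ and $\pnorm{g-f}{2}\leq\sigma$, then $\omega(g,x)\leq3\,\omega(f,x)$.
\item If the errors are i.i.d. $\mathcal N(0,\sigma^2)$, there is $g\in\F$ with $\pnorm{g-f}{2}\leq\sigma$ such that every estimator $T$ satisfies
\begin{align*}
\max_{h\in\{f,g\}}\E_h\abs{T-h(x)}\geq0.3\,\omega(f,x).
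\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard. See Section \ref{sec:remaining}.
\end{proof}

\subsection{Lattice designs}

We first record that $\tilde f_n$ keeps the structural properties of (\ref{def:pure}).

\begin{proposition}\label{prop:basic}
The estimator $\tilde f_n$ belongs to $\F$ and satisfies $\hat f_n^-\leq\tilde f_n\leq\hat f_n^+$. For $d=1$ it is the LSE. Each $\tilde f_n(x)$ is the value of a linear program with $O(n)$ variables and constraints.
\end{proposition}
\begin{proof}
See Section \ref{sec:remaining}.
\end{proof}

The global risk bounds of \cite{DZ} apply to any estimator between $\hat f_n^-$ and $\hat f_n^+$. Hence $\tilde f_n$ inherits all of them on lattices. The main theorem concerns its local risk.

\begin{theorem}\label{thm:lattice}
Under Assumption \ref{ass:lattice}, for every $x\in\Lat$,
\begin{align}\label{eqn:thm_lattice}
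\big\lVert\big(\tilde f_n(x)-f(x)\big)_\pm\big\rVert_{L_2}\leq15^d\,\omega_\pm(f,x).
\end{align}
Moreover, $\Prob(\tilde f_n(x)\geq\theta)\leq15^{2d}\sigma^2/\Delta(\theta)^2$ for every $\theta>f(x)$. The same bound holds for $\Prob(\tilde f_n(x)\leq\theta)$ when $\theta<f(x)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_main}.
\end{proof}

Theorem \ref{thm:lattice} gives minimaxity over a neighborhood of every subclass of $\F$ at once. For a nonempty $\mathcal C\subset\F$, let $\mathcal C^\sigma$ be the set of $g\in\F$ with $\pnorm{g-f}{2}\leq\sigma$ for some $f\in\mathcal C$. In the normalized empirical norm this neighborhood has radius $\sigma/\sqrt n$.

\begin{corollary}\label{cor:minimax}
Suppose the errors in (\ref{model}) are i.i.d. $\mathcal N(0,\sigma^2)$. For every nonempty $\mathcal C\subset\F$ and every $x\in\Lat$,
\begin{align*}
\sup_{g\in\mathcal C^\sigma}\E_g\abs{\tilde f_n(x)-g(x)}\leq15^{d+1}\inf_T\sup_{g\in\mathcal C^\sigma}\E_g\abs{T-g(x)}.
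\end{align*}
\end{corollary}
\begin{proof}
Let $\bar\omega=\sup_{f\in\mathcal C}\omega(f,x)$. The left side is at most $3\sqrt2\cdot15^d\bar\omega$, by Theorem \ref{thm:lattice} and Lemma \ref{lem:modulus}(2). The infimum is at least $0.3\,\bar\omega$, by Lemma \ref{lem:modulus}(3).
\end{proof}

Local rates can now be read off from the equation $\Delta(\theta)=\sigma$.

\begin{example}
Let $\Lat=\{1,\ldots,N\}^d$, $\sigma=1$, and let $x$ be a central point. For $f(y)=\sum_ky_k/N$ we get $\omega\asymp n^{-1/(d+2)}$. For $f(y)=y_1/N$ we have $\Delta(f(x)\pm t)^2\asymp N^{d-1}(t^2+Nt^3)$ for small $t>0$. Hence $\omega\asymp n^{-1/3}\wedge n^{-(d-1)/(2d)}$, which is the lattice effect found in \cite{HZ}.
\end{example}

\subsection{Random designs}

Blocks may now be empty, so we write (\ref{def:mixed}) as an estimating equation. Give $X_i$ the label $y_i\equiv\lceil nX_i\rceil\in\{1,\ldots,n\}^d$. On this lattice put $Z^t_y\equiv\sum_{i:y_i=y}(Y_i-t)$. For $x\in(0,1]^d$ define
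\begin{align}\label{def:random}
\tilde f_n(x)\equiv\sup\big\{t\in\R:\val_{\lceil nx\rceil}(Z^t)\geq0\big\}\in[-\infty,\infty].
\end{align}
On a lattice with one observation per site, this rule is (\ref{def:mixed}). The estimator (\ref{def:random}) is monotone in $x$, and uses neither $\sigma$ nor the design density. The role of $\Delta(\theta)^2/\sigma^2$ is played by
\begin{align*}
H(\theta)\equiv n\int_{[x,\bm1]}\bigg(\frac{(\theta-f(a))_+^2}{\sigma^2}\wedge1\bigg)\mathrm da
+n\int_{[0,x]}\bigg(\frac{(f(a)-\theta)_+^2}{\sigma^2}\wedge1\bigg)\mathrm da.
\end{align*}

\begin{theorem}\label{thm:random}
Suppose Assumption \ref{ass:random} holds, and let $x\in(0,1]^d$.
\begin{enumerate}
\item For every $\theta>f(x)$, we have $\Prob(\tilde f_n(x)\geq\theta)\leq15^{2d+2}\Lambda^3/H(\theta)$. The same bound holds for $\Prob(\tilde f_n(x)\leq\theta)$ when $\theta<f(x)$.
\item Suppose the errors are i.i.d. $\mathcal N(0,\sigma^2)$ given the design, and $H(\theta)\leq1/(2\Lambda)$. Then there is a monotone $g$ with $g(x)=\theta$ such that every estimator $T$ satisfies
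\begin{align*}
\max_{h\in\{f,g\}}\Prob_h\big(\abs{T-h(x)}\geq\abs{\theta-f(x)}/2\big)\geq1/16.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_main}.
\end{proof}

So $\tilde f_n$ excludes the value $\theta$ once $H(\theta)$ exceeds a constant, and no procedure can do so while $H(\theta)$ is below another constant. Equivalently, $\tilde f_n$ is optimal at every $f$ and $x$ up to a constant factor in the sample size.

\begin{example}
Let $x\in(0,1)^d$, $\sigma=1$ and $f(a)=\prod_k(a_k-x_k)_+$, a product of hinge functions with knot $x$. For $d\geq2$ this function is not covered by the expansions in \cite{HZ}. Here $H(\theta)\asymp n\theta^3\log^{d-1}(1/\theta)$ and $H(-\theta)\asymp n\theta^2$ for small $\theta>0$. The optimal rate is therefore $(n\log^{d-1}n)^{-1/3}$, and $\tilde f_n$ attains it.
\end{example}

\subsection{Dependence on the dimension}

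We return to the lattice. Let $\mathcal P_x$ be the set of nondecreasing probability vectors on $[\bm1,x]$, and $\mathcal Q_x$ the set of nonincreasing probability vectors on $[x,\bm n]$. If $u\leq x\leq v$, then $u+v-x\in[u,v]$. We may therefore define
\begin{align}\label{def:translation}
\check f_n(x)\equiv\max_{p\in\mathcal P_x}\min_{q\in\mathcal Q_x}\sum_{u\leq x}\sum_{v\geq x}p_uq_vY_{u+v-x}.
\end{align}
Both strategy sets are polytopes described by $O(dn)$ inequalities. Hence the maximum and minimum can be exchanged, and $\check f_n(x)$ is again the value of a linear program with no tuning parameter.

\begin{theorem}\label{thm:dimension}
Suppose Assumption \ref{ass:lattice} holds with i.i.d. errors such that $\E e^{\lambda\xi_y}\leq e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. For every $x\in\Lat$,
\begin{align*}
\big\lVert\big(\check f_n(x)-f(x)\big)_\pm\big\rVert_{L_2}\leq17\sqrt d\,\omega_\pm(f,x).
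\end{align*}
If $\theta>f(x)$ and $\Delta(\theta)\geq32\sigma\sqrt d$, then
\begin{align*}
\Prob\big(\check f_n(x)\geq\theta\big)\leq\exp\big(-\Delta(\theta)^2/(32\sigma)^2\big).
\end{align*}
The corresponding bound holds for $\theta<f(x)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_dimension}.
\end{proof}

For Gaussian errors, the exponent in the tail bound is within a universal factor of that of the likelihood ratio test between $f$ and the nearest $g\in\F$ with $g(x)=\theta$.

\subsection{Limit distribution}

Let $\mathbb W$ be standard white noise on $\R^d$. For $s,t\in\R^d$ with $s_k<t_k$ for all $k$, put
\begin{align*}
\U(s,t)\equiv\frac{\mathbb W([s,t])}{\prod_{k=1}^d(t_k-s_k)}+\sum_{k=1}^d(s_k+t_k).
\end{align*}
At regular points, the limit of $\hat f_n^-$ obtained in \cite{HZ} is a multiple of $\sup_{s<0}\inf_{t>0}\U(s,t)$. Its mixed version is
\begin{align}\label{def:V}
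\V_d\equiv\sup_p\inf_{t\geq0}\int\U(s,t)\,p(\mathrm ds),
\end{align}
where $p$ ranges over probability measures with compact support in $(-\infty,0)^d$.

\begin{theorem}\label{thm:limit}
Let $f_0$ be coordinatewise nondecreasing on $[0,1]^d$ and differentiable at $x_0\in(0,1)^d$, with $\partial_kf_0(x_0)>0$ for all $k$. Consider (\ref{model}) with $\Lat=\{1,\ldots,N\}^d$, $f(y)=f_0(y/N)$, and i.i.d. errors from a fixed law with mean zero and variance $\sigma^2$. As $N\to\infty$,
\begin{align*}
(n/\sigma^2)^{\frac1{d+2}}\big(\tilde f_n(\lceil Nx_0\rceil)-f_0(x_0)\big)\rightsquigarrow\bigg(\prod_{k=1}^d\frac{\partial_kf_0(x_0)}2\bigg)^{\frac1{d+2}}\V_d.
\end{align*}
The variable $\V_d$ is integrable, and its law is symmetric about zero.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_limit}.
\end{proof}

\section{Lower bounds for adaptation}\label{sec:lower}

In this section the errors are i.i.d. $\mathcal N(0,1)$ and $\sigma=1$. For an estimator $T$ on a finite design, define its \emph{price of adaptation}
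\begin{align*}
\Gamma(T)\equiv\sup_{f\in\F}\max_x\frac{\E_f\abs{T(x)-f(x)}}{\omega(f,x)},
\end{align*}
where $x$ ranges over the design points. Theorems \ref{thm:lattice} and \ref{thm:dimension} give $\Gamma(\tilde f_n)\leq\sqrt2\cdot15^d$ and $\Gamma(\check f_n)\leq25\sqrt d$ on every lattice. The next result shows that pure strategies do not suffice.

\begin{theorem}\label{thm:pure}
Let $T$ be any of $\hat f_n^-$, $\hat f_n^+$ and $(\hat f_n^-+\hat f_n^+)/2$.
\begin{enumerate}
\item Fix $d\geq2$ and let $\Lat=\{1,\ldots,2N\}^d$. For large $N$,
\begin{align*}
(\log n)^{\frac{d-1}2}\exp\big(-C(\log\log n)^{1/d}\big)\leq\Gamma(T)\leq C(\log n)^{\frac{d-1}2}.
\end{align*}
\item Let $\Lat=\{1,2\}^{2r}\times\{1,\ldots,2^r\}^2$. Then $\Gamma(T)\geq n^{1/8-o(1)}$ as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_lower}.
\end{proof}

Two features of our upper bounds cannot be removed by any estimator. The constant must grow with $d$, and some condition on the design is needed.

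\begin{theorem}\label{thm:impossible}
The following statements hold.
\begin{enumerate}
\item For large $d$, on $\Lat=\{1,\ldots,d\}\times\{1,2\}^{d-1}$ every estimator has $\Gamma(T)\geq\sqrt{\log d}/16$.
\item For large odd $n$, there is a set of $n$ design points in $\R^2$ on which every estimator has $\Gamma(T)\geq cn^{1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_lower}.
\end{proof}

\begin{remark}
Han and Zhang \cite{HZ} ask how local rates behave under general fixed designs. Lemma \ref{lem:modulus} and its proof are valid on any finite design, so the local minimax risk is always determined by $\Delta(\theta)=\sigma$. Theorems \ref{thm:lattice} and \ref{thm:impossible}(2) show that the existence of one estimator attaining it at every $f$ depends on the design.
\end{remark}

\section{Outline of the proofs}\label{sec:outline}

\subsection{Outline for Theorems \ref{thm:lattice}--\ref{thm:dimension}}

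To bound the value of a game from above, it suffices to exhibit one strategy for the minimizing player. That strategy may depend on the unknown $f$. For $\theta>f(x)$ we take it proportional to the least favorable perturbation
\begin{align}\label{def:w}
w_v\equiv\big(\theta-f(v)\big)_+,\qquad v\geq x.
\end{align}
Monotonicity then gives $\sum_vw_v(\bar f|_{[u,v]}-\theta)\leq-\pnorm w2^2$, whatever the opponent plays. So everything reduces to showing that
\begin{align*}
\max_{u\leq x}\Big\lvert\sum_{v\geq x}w_v\bar\xi|_{[u,v]}\Big\rvert\quad\text{is of order }\sigma\pnorm w2.
\end{align*}
This takes two steps. First, the weight of each $\xi_y$ is, as a function of $u$, a mixture of indicators of blocks. A martingale inequality then bounds the maximum by the $\ell_2$ norm of the largest weights. Second, the largest weights are the image of $w$ under a tensor product of Hardy and Hilbert matrices, which is bounded on $\ell_2$.

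For $\check f_n$, the noise against the strategy $w$ is a stationary random field. Every monotone probability vector is dominated by $4^d$ times a mixture of uniform laws on blocks, so the maximal ergodic theorem applies. We apply it to the $d$th power of the field. Taking the $d$th root removes the exponential constants, at the cost of a factor $\sqrt d$.

\subsection{Outline for Theorem \ref{thm:limit}}

The payoff $\U$ is unbounded on thin blocks. In \cite{HZ} such blocks are excluded by a small deviation estimate for the optimal corners. A mixed strategy may put a little mass on thin blocks, so we argue differently. Forcing one player to stay at distance $\eta$ from the origin gives a lower bound for the value, and forcing the other gives an upper bound. Neither restricted game has thin blocks. In the limit the two games are translates of each other, so their expected values differ by exactly $2d\eta$.

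\section{Discussion and final remarks}\label{sec:discussion}

Passing from pure to mixed strategies turns the block estimator into one that is locally minimax at every monotone function. Both of our games use observations that are not comparable with $x$, although such points do not appear in the benchmark (\ref{def:Delta}). In the design of Theorem \ref{thm:impossible}(2) every point is comparable with $x$, and adaptation fails.

Several questions remain open. The smallest price of adaptation that is valid on all $d$-dimensional lattices lies between $\sqrt{\log d}/16$ and $25\sqrt d$ for large $d$, and we do not know its order. Unlike $\tilde f_n$, the estimator $\check f_n$ is not claimed to be monotone. Theorem \ref{thm:limit} treats only balanced lattices and points with positive partial derivatives. In the other cases studied in \cite{HZ} we obtain the optimal rate for $\tilde f_n$, but no limit law. Finally, we have not characterized the fixed designs on which the price of adaptation is bounded.

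\section{Proofs of Theorems \ref{thm:lattice} and \ref{thm:random}}\label{sec:proof_main}

Reversing all coordinates and changing the sign of the data exchanges the two players. By the minimax theorem, this changes the sign of the values in (\ref{def:val}) and (\ref{def:translation}). In the upper bounds it is therefore enough to treat deviations above $f(x)$.

\subsection{A maximal inequality}

Fix $x\in\Lat$ and nonnegative weights $w=(w_v)_{v\geq x}$. For $u\leq x$ and $y\in\Lat$ let
\begin{align*}
K_w(u,y)\equiv\sum_{v\geq x}w_v\frac{\ind\{u\leq y\leq v\}}{\abs{[u,v]}},\qquad K_w^\ast(y)\equiv K_w(x\wedge y,y).
\end{align*}
For every $Z\in\R^\Lat$ and $u\leq x$,
\begin{align}\label{eqn:kernel}
\sum_{v\geq x}w_v\bar Z|_{[u,v]}=\sum_{y}K_w(u,y)Z_y,\qquad\sum_yK_w(u,y)=\pnorm w1.
\end{align}

\begin{lemma}\label{lem:envelope}
We have $\pnorm{K_w^\ast}2^2\leq14^d\pnorm w2^2$.
\end{lemma}
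\begin{proof}
Write $K_w^\ast=(A_1\otimes\cdots\otimes A_d)w$, where
\begin{align*}
A_k(i,j)=\frac{\ind\{i\leq j\}}{j-(x_k\wedge i)+1},\qquad1\leq i\leq n_k,\quad x_k\leq j\leq n_k.
\end{align*}
Put $b=j-x_k$. The rows $i=x_k+a$ with $a\geq0$ have entries $\ind\{a\leq b\}/(b+1)$. They form a section of the transposed Ces\`aro matrix, whose operator norm on $\ell_2$ is $2$ by Hardy's inequality. The rows $i=x_k-a$ with $a\geq1$ have entries $1/(a+b+1)$. They form a section of the Hilbert matrix, whose norm is $\pi$. See \cite[Chapter IX]{HLP} for both inequalities. Hence $\lVert A_k\rVert_{\mathrm{op}}^2\leq4+\pi^2<14$. Operator norms multiply under tensor products.
\end{proof}

\begin{lemma}\label{lem:maximal}
Let $y_1,\ldots,y_m\in\Lat$ be fixed, with repetitions allowed. Let $\zeta_1,\ldots,\zeta_m$ be independent with mean zero. Then
\begin{align*}
\E\max_{u\leq x}\bigg(\sum_{i=1}^m\zeta_iK_w(u,y_i)\bigg)^2\leq16^d\sum_{i=1}^mK_w^\ast(y_i)^2\,\E\zeta_i^2.
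\end{align*}
\end{lemma}
\begin{proof}
Put $t_i=x\wedge y_i$. For $u\leq x$,
\begin{align*}
K_w(u,y_i)=\ind\{u\leq t_i\}\sum_{v\geq x\vee y_i}\frac{w_v}{\abs{[t_i,v]}}\prod_{k=1}^d\frac{v_k-t_{ik}+1}{v_k-u_k+1}.
\end{align*}
Indices with $K^\ast_w(y_i)=0$ contribute nothing, and we discard them. For each remaining $i$, draw a point $v\geq x\vee y_i$ with probability $w_v/(\abs{[t_i,v]}K_w^\ast(y_i))$. Given $v$, draw $S_i\in[\bm1,t_i]$ with independent coordinates such that
\begin{align*}
\Prob(S_{ik}\leq j\mid v)=\frac{v_k-t_{ik}+1}{v_k-j+1},\qquad1\leq j\leq t_{ik}.
\end{align*}
This is a distribution function, since it increases in $j$ and equals $1$ at $j=t_{ik}$. Make all draws independently of the $\zeta_i$. Then
\begin{align*}
K_w(u,y_i)=K_w^\ast(y_i)\,\Prob(S_i\leq u\leq t_i).
\end{align*}
By Jensen's inequality it suffices to bound, for fixed values of the $S_i$,
\begin{align}\label{eqn:boxes}
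\bigg\lVert\max_{u\leq x}\Big\lvert\sum_i\zeta_iK_w^\ast(y_i)\ind\{S_i\leq u\leq t_i\}\Big\rvert\bigg\rVert_{L_2}.
\end{align}
Expand the product
\begin{align*}
\ind\{S_i\leq u\leq t_i\}=\prod_{k=1}^d\big(\ind\{S_{ik}\leq u_k\}-\ind\{t_{ik}+1\leq u_k\}\big).
\end{align*}
The sum in (\ref{eqn:boxes}) becomes a signed sum of $2^d$ processes of the form $u\mapsto\sum_i\zeta_iK_w^\ast(y_i)\ind\{z_i\leq u\}$, with fixed $z_i\in\Z^d$. Each is a $d$-parameter partial sum process of independent centered variables. By Lemma \ref{lem:wichura}, (\ref{eqn:boxes}) is at most $2^d\cdot2^d(\sum_iK_w^\ast(y_i)^2\E\zeta_i^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lattice}}

Fix $\theta>f(x)$ and let $w$ be as in (\ref{def:w}). Then $\pnorm w2=\Delta(\theta)>0$. Put
\begin{align*}
M\equiv\max_{u\leq x}\Big\lvert\sum_{v\geq x}w_v\bar\xi|_{[u,v]}\Big\rvert.
\end{align*}
By (\ref{eqn:kernel}) and Lemmas \ref{lem:envelope} and \ref{lem:maximal},
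\begin{align}\label{eqn:M}
\E M^2\leq224^d\sigma^2\pnorm w2^2.
\end{align}
Use $q=w/\pnorm w1$ in the min-max form of (\ref{def:val}). Since $\bar f|_{[u,v]}\leq f(v)$ and $w_v(f(v)-\theta)=-w_v^2$, we obtain
\begin{align}\label{eqn:key}
\tilde f_n(x)-\theta\leq\frac{M-\pnorm w2^2}{\pnorm w1}.
\end{align}
Thus $\tilde f_n(x)\geq\theta$ forces $M\geq\pnorm w2^2$. The tail bound follows from (\ref{eqn:M}) and Markov's inequality.

Now take $\theta=f(x)+\omega_+$, where $\omega_+=\omega_+(f,x)$. Then $\pnorm w2=\sigma$ by Lemma \ref{lem:modulus}(1). Also $0\leq w_v\leq\omega_+$, so $\pnorm w1\geq\sigma^2/\omega_+$. By (\ref{eqn:key}),
\begin{align}\label{eqn:pathwise}
\tilde f_n(x)-f(x)\leq\omega_++\frac{\omega_+}{\sigma^2}(M-\sigma^2)_+=\omega_+\big(1\vee M/\sigma^2\big).
\end{align}
The last factor has second moment at most $1+224^d\leq15^{2d}$. This proves (\ref{eqn:thm_lattice}). \qed

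\subsection{Proof of Theorem \ref{thm:random}}

\noindent\textbf{(Part 1).} Let $z=\lceil nx\rceil$. The map $t\mapsto\val_z(Z^t)$ is continuous and nonincreasing. Hence $\tilde f_n(x)\geq\theta$ implies $\val_z(Z^\theta)\geq0$, and $\tilde f_n(x)\leq\theta$ implies $\val_z(Z^\theta)\leq0$. The two cases are symmetric, so let $\theta>f(x)$. We may assume $H(\theta)\geq2d$, since the bound is trivial otherwise.

The function $\phi\equiv1\wedge\big((\theta-f)_+/\sigma\big)$ is nonincreasing. Put $w_v\equiv\phi(v/n)$ for $v\geq z$, and $H'\equiv n^{1-d}\pnorm w2^2$. The points $a\geq x$ with $\lceil na_k\rceil=z_k$ for some $k$ have volume at most $d/n$. Every other $a\geq x$ has a label $v+\bm1$ with $v\geq z$, and then $\phi(a)\leq w_v$. Therefore
\begin{align*}
H'\geq H(\theta)-d\geq H(\theta)/2.
\end{align*}
If $y_i\leq v$ and $w_v>0$, then $f(X_i)-\theta\leq f(v/n)-\theta\leq-\sigma w_v$. Form the kernels $K$ on $\{1,\ldots,n\}^d$ at the point $z$, and write $w^2=(w_v^2)$. For every $u\leq z$,
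\begin{align}\label{eqn:random_key}
\sum_{v\geq z}w_v\overline{Z^\theta}|_{[u,v]}\leq\sum_{i=1}^n\xi_iK_w(u,y_i)-\sigma\sum_{i=1}^nK_{w^2}(u,y_i).
\end{align}
Each label has probability between $\Lambda^{-1}n^{-d}$ and $\Lambda n^{-d}$. By (\ref{eqn:kernel}), the right side of (\ref{eqn:random_key}) therefore has mean at most $-\sigma H'/\Lambda$. By Lemma \ref{lem:envelope} and $w_v^2\leq w_v$,
\begin{align*}
\sum_i\E K_{w^2}^\ast(y_i)^2\leq\sum_i\E K_w^\ast(y_i)^2\leq14^d\Lambda H'.
\end{align*}
Lemma \ref{lem:maximal}, applied given the design, shows that
\begin{align*}
\Big\lVert\max_u\Big\lvert\sum_i\xi_iK_w(u,y_i)\Big\rvert\Big\rVert_{L_2}\leq15^d\sigma\sqrt{\Lambda H'}.
\end{align*}
Symmetrization, followed by the same lemma with Rademacher $\zeta_i$, gives
\begin{align*}
\Big\lVert\max_u\Big\lvert\sum_i\big(K_{w^2}(u,y_i)-\E K_{w^2}(u,y_i)\big)\Big\rvert\Big\rVert_{L_2}\leq2\cdot15^d\sqrt{\Lambda H'}.
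\end{align*}
If $\val_z(Z^\theta)\geq0$, then the left side of (\ref{eqn:random_key}) is nonnegative for some $u$. By Markov's inequality, this has probability at most
\begin{align*}
\frac{9\cdot15^{2d}\sigma^2\Lambda H'}{(\sigma H'/\Lambda)^2}\leq\frac{18\cdot15^{2d}\Lambda^3}{H(\theta)}.
\end{align*}

\noindent\textbf{(Part 2).} Again let $\theta>f(x)$. Let $g=f\vee\theta$ on $[x,\bm1]$ and $g=f$ elsewhere. Then $g$ is monotone and $g(x)=\theta$. The Hellinger affinity between the laws of one observation under $f$ and under $g$ is
\begin{align*}
\E\exp\big(-(g-f)^2(X_1)/(8\sigma^2)\big)\geq1-\Lambda H(\theta)/n.
\end{align*}
For $n$ observations the affinity is thus at least $1-\Lambda H(\theta)\geq1/2$. The two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$. Apply this to the test that compares $T$ with $(f(x)+\theta)/2$. \qed

\section{Proof of Theorem \ref{thm:dimension}}\label{sec:proof_dimension}

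\begin{lemma}\label{lem:domination}
Let $p$ be a nonincreasing probability vector on $\Z_{\geq0}^d$, and let $W_a\geq0$ for $a\in\Z^d_{\geq0}$. Then $\sum_ap_aW_a\leq4^d\sup_{b\geq0}\bar W|_{[0,b]}$.
\end{lemma}
\begin{proof}
For each $a$, monotonicity of $p$ gives
\begin{align*}
\sum_{b:\,2b\geq a}\frac{p_b}{\abs{[0,2b]}}\geq\sum_{a/2\leq b\leq a}\frac{p_a}{\abs{[0,2a]}}=p_a\prod_{k=1}^d\frac{\lfloor a_k/2\rfloor+1}{2a_k+1}\geq4^{-d}p_a.
\end{align*}
Multiply by $W_a$ and sum over $a$. This yields $\sum_ap_aW_a\leq4^d\sum_bp_b\bar W|_{[0,2b]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
Fix $\theta>f(x)$ and let $w$ be as in (\ref{def:w}). It is nonincreasing, so $w/\pnorm w1\in\mathcal Q_x$. Extend the errors to an i.i.d. field on $\Z^d$, and put
\begin{align*}
G_a\equiv\sum_{v\in[x,\bm n]}w_v\xi_{v-a}\quad(a\in\Z^d),\qquad
M\equiv\max_{p\in\mathcal P_x}\sum_{u\in[\bm1,x]}p_u\abs{G_{x-u}}.
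\end{align*}
We have $f(u+v-x)\leq f(v)$. Hence (\ref{eqn:key}) holds for $\check f_n$ with this $M$, and so does (\ref{eqn:pathwise}) when $\theta=f(x)+\omega_+$.

Let $r\geq d$ be real. The field $W_a\equiv\abs{G_a}^r$ is stationary. For $p\in\mathcal P_x$, the vector $a\mapsto p_{x-a}$, extended by zero, is a nonincreasing probability vector on $\Z_{\geq0}^d$. By Jensen's inequality and Lemma \ref{lem:domination}, $M^r\leq4^d\sup_b\bar W|_{[0,b]}$. By Lemma \ref{lem:ergodic},
\begin{align*}
\E M^{2r}\leq64^d\,\E\abs{G_0}^{2r}.
\end{align*}
With $\tau=\sigma\pnorm w2$ we have $\Prob(\abs{G_0}>t)\leq2e^{-t^2/(2\tau^2)}$. Integration gives $\E\abs{G_0}^{2r}\leq2(2r\tau^2)^r$, so $\pnorm{G_0}{L_{2r}}\leq2\sqrt r\,\tau$. Consequently
\begin{align}\label{eqn:moment}
\pnorm M{L_{2r}}\leq8^{d/r}\cdot2\sqrt r\,\tau\leq16\sqrt r\,\sigma\pnorm w2.
\end{align}
For the first claim take $\theta=f(x)+\omega_+$ and $r=d$. By (\ref{eqn:pathwise}) the constant is at most $(1+256d)^{1/2}\leq17\sqrt d$. For the second take $r=\Delta(\theta)^2/(32\sigma)^2\geq d$. By (\ref{eqn:key}) and (\ref{eqn:moment}),
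\begin{align*}
\Prob\big(\check f_n(x)\geq\theta\big)\leq\Prob\big(M\geq\Delta(\theta)^2\big)\leq\bigg(\frac{16\sqrt r\,\sigma}{\Delta(\theta)}\bigg)^{2r}=4^{-r}\leq e^{-r}.
\end{align*}
This is the tail bound.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:proof_limit}

Let $x=\lceil Nx_0\rceil$, and define
\begin{align*}
\rho\equiv\bigg(\frac{\sigma^2}n\prod_{k=1}^d\frac{\partial_kf_0(x_0)}2\bigg)^{\frac1{d+2}},\qquad\ell_k\equiv\frac{2N\rho}{\partial_kf_0(x_0)}.
\end{align*}
Then $\ell_k\to\infty$, $\ell_k=o(N)$ and $\prod_k\ell_k=\sigma^2/\rho^2$. For $s\leq0\leq t$ in $\R^d$ put
\begin{align*}
B_n(s,t)\equiv\big[x+\lfloor\ell s\rfloor,x+\lceil\ell t\rceil\big]\cap\Lat,\qquad
\U_n(s,t)\equiv\rho^{-1}\big(\bar Y|_{B_n(s,t)}-f_0(x_0)\big).
\end{align*}
For real $\alpha\leq0\leq\beta$, let $V_n(\alpha,\beta)$ be the mixed value of the game with payoff $\U_n$ and pure strategies $s\leq\alpha\bm1$, $t\geq\beta\bm1$. This game has finitely many distinct rows and columns. We must show that
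\begin{align*}
V_n(0,0)=\rho^{-1}\big(\tilde f_n(x)-f_0(x_0)\big)\rightsquigarrow\V_d.
\end{align*}
Restricting a player cannot help that player, so for $\eta\in(0,1)$,
\begin{align}\label{eqn:sandwich}
V_n(-\eta,0)\leq V_n(0,0)\leq V_n(0,\eta).
\end{align}
In Steps 1 and 2, $\eta$ is fixed and $(\alpha,\beta)$ is either $(-\eta,0)$ or $(0,\eta)$.

\smallskip
\noindent\textbf{(Step 1: compact convergence).} For $R\geq1$, let $V_n^R$ and $V^R$ be the values of the games $\U_n$ and $\U$ on $D_R\equiv[-R,\alpha]^d\times[\beta,R]^d$. The second game has a value and optimal strategies, because $\U$ is continuous on this compact set.

On $D_R$ we have $t_k-s_k\geq\eta$, so $\abs{B_n(s,t)}/\prod_k\ell_k(t_k-s_k)\to1$ uniformly. Differentiability at $x_0$, together with $1/N=o(\rho)$, gives
\begin{align*}
\rho^{-1}\big(\bar f|_{B_n(s,t)}-f_0(x_0)\big)\to\sum_k(s_k+t_k)\quad\text{uniformly on }D_R.
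\end{align*}
By the invariance principle for $d$-parameter partial sums of i.i.d. variables with finite variance \cite{Wichura}, the process $(\sigma^2\prod_k\ell_k)^{-1/2}\xi(B_n(s,t))$ converges weakly to $\mathbb W([s,t])$ in $\ell^\infty(D_R)$. Hence $\U_n\rightsquigarrow\U$ in $\ell^\infty(D_R)$. The value of a game is $1$-Lipschitz in the uniform norm of its payoff, so $V_n^R\rightsquigarrow V^R$.

\smallskip
\noindent\textbf{(Step 2: truncation).} Let $\varepsilon_n(R)$ be the supremum of $\rho^{-1}\abs{\bar\xi|_{B_n(s,t)}}$ over all $s\leq\alpha\bm1$ and $t\geq\beta\bm1$ with $\pnorm s\infty\vee\pnorm t\infty\geq R$. For large $n$, each of these blocks contains $x$ and has $k$th side at least $\eta\ell_k$ for all $k$. It also has $k$th side at least $R\ell_k$ for some $k$.

For $j\in\Z_{\geq0}^d$, consider the blocks containing $x$ whose $k$th side lies in $[2^{j_k}\eta\ell_k,2^{j_k+1}\eta\ell_k)$ for every $k$. Split each into its intersections with the $2^d$ orthants at $x$, and apply Lemma \ref{lem:wichura}. The expected maximum of $\rho^{-1}\abs{\bar\xi|_B}$ over these blocks $B$ is then at most $C(2^{\pnorm j1}\eta^d)^{-1/2}$. Summing over the $j$ with $\max_k2^{j_k+1}\eta>R$ gives
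\begin{align}\label{eqn:eps}
\E\,\varepsilon_n(R)\leq C(R\eta^{d-1})^{-1/2}.
\end{align}
Define $\varepsilon(R)$ in the same way from $\mathbb W([s,t])/\prod_k(t_k-s_k)$. It satisfies the same bound. Being nonincreasing in $R$, it tends to zero almost surely.

Block averages of $f$ are nondecreasing in both corners. So if $s\in[-R,\alpha]^d$, $t\geq\beta\bm1$ and $\pnorm t\infty>R$, then
\begin{align*}
\U_n(s,t)\geq\U_n(s,t\wedge R\bm1)-2\varepsilon_n(R).
\end{align*}
An optimal maximizing strategy on $D_R$ therefore guarantees at least $V_n^R-2\varepsilon_n(R)$ against every $t\geq\beta\bm1$. In the same way, an optimal minimizing strategy on $D_R$ concedes at most $V_n^R+2\varepsilon_n(R)$ against every $s\leq\alpha\bm1$. Thus
\begin{align*}
\abs{V_n(\alpha,\beta)-V_n^R}\leq2\varepsilon_n(R).
\end{align*}
The argument applies equally to $\U$. Letting $R\to\infty$ there shows that, almost surely,
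\begin{align}\label{eqn:thick}
V(\alpha,\beta)\equiv\sup_p\inf_{t\geq\beta\bm1}\int\U(s,t)\,p(\mathrm ds)=\inf_q\sup_{s\leq\alpha\bm1}\int\U(s,t)\,q(\mathrm dt),
\end{align}
where $p$ and $q$ have compact support in $(-\infty,\alpha]^d$ and $[\beta,\infty)^d$. It also shows that $\abs{V(\alpha,\beta)-V^R}\leq2\varepsilon(R)$, so $V(\alpha,\beta)$ is integrable. Combining these bounds with Step 1 and (\ref{eqn:eps}), we get
\begin{align}\label{eqn:thick_limit}
V_n(\alpha,\beta)\rightsquigarrow V(\alpha,\beta).
\end{align}

\smallskip
\noindent\textbf{(Step 3: translation).} As $\eta\downarrow0$, the first formula in (\ref{eqn:thick}) shows that $V(-\eta,0)\uparrow\V_d$. The second shows that
\begin{align*}
V(0,\eta)\downarrow\V_d'\equiv\inf_q\sup_{s\leq0}\int\U(s,t)\,q(\mathrm dt),
\end{align*}
where $q$ has compact support in $(0,\infty)^d$. Integrating $\U$ against $p\otimes q$ shows that $\V_d\leq\V_d'$.

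The process $\U(s+\eta\bm1,t+\eta\bm1)$ has the same law as $\U(s,t)+2d\eta$. By (\ref{eqn:thick}), $V(0,\eta)$ thus has the law of $V(-\eta,0)+2d\eta$. Hence
\begin{align*}
0\leq\E(\V_d'-\V_d)\leq\E V(0,\eta)-\E V(-\eta,0)=2d\eta
\end{align*}
for every $\eta$. So $\V_d=\V_d'$ almost surely, and this variable is integrable. By (\ref{eqn:sandwich}) and (\ref{eqn:thick_limit}), for every real $z$,
\begin{align*}
\Prob\big(V(0,\eta)<z\big)&\leq\liminf_n\Prob\big(V_n(0,0)\leq z\big)\\
&\leq\limsup_n\Prob\big(V_n(0,0)\leq z\big)\leq\Prob\big(V(-\eta,0)\leq z\big).
\end{align*}
As $\eta\downarrow0$ the outer terms tend to $\Prob(\V_d<z)$ and $\Prob(\V_d\leq z)$. This proves $V_n(0,0)\rightsquigarrow\V_d$.

Finally, the process $-\U(-t,-s)$ has the same law as $\U(s,t)$. Hence $\V_d$ has the law of $-\V_d'=-\V_d$. \qed

\section{Proofs of Theorems \ref{thm:pure} and \ref{thm:impossible}}\label{sec:proof_lower}

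We use the following consequence of (\ref{def:modulus}), valid on any design when $\sigma=1$. If $f=f(x)$ at $s$ or more points $v\geq x$, and also at $s$ or more points $u\leq x$, then
\begin{align}\label{eqn:flat}
\omega(f,x)\leq s^{-1/2}.
\end{align}
We also need the divisor counts $D(m)\equiv\abs{\{a\in\Z_{\geq1}^d:\prod_ka_k\leq m\}}$. Induction on $d$ gives the classical bounds
\begin{align}\label{eqn:divisor}
cm(\log m)^{d-1}\leq D(m)\leq m(1+\log m)^{d-1}.
\end{align}

\subsection{Proof of Theorem \ref{thm:pure}}

\noindent\textbf{(Part 1: upper bound).} Let $L=\{v\geq x:f(v)<f(x)+\omega_+\}$. Lemma \ref{lem:modulus}(1) gives $\abs L\omega_+^2\geq1$. Choose $v\in L$ to maximize $m=\abs{[x,v]}$. Then $\abs L\leq D(m)$, so
\begin{align*}
m^{-1/2}\leq(1+\log n)^{(d-1)/2}\omega_+.
\end{align*}
Let $w$ be the unit mass at $v$, and put $b_k=v_k-x_k+1$. Then
\begin{align*}
\pnorm{K_w^\ast}2^2\leq\prod_{k=1}^d\Big(b_k^{-1}+\sum_{a\geq1}(a+b_k)^{-2}\Big)\leq2^d/m.
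\end{align*}
Now $T(x)\leq\hat f_n^+(x)\leq f(x)+\omega_++\max_u\bar\xi|_{[u,v]}$. By Lemma \ref{lem:maximal}, the last term has $L_2$ norm at most $Cm^{-1/2}$. Deviations below $f(x)$ are symmetric.

\smallskip
\noindent\textbf{(Reduction for the lower bounds).} A union bound over the at most $n^2$ blocks shows that, with probability tending to one,
\begin{align}\label{eqn:union}
\abs{\bar\xi|_B}\leq3\sqrt{\log n/\abs B}\quad\text{for every block }B.
\end{align}
In each part we construct a point $x$, a function $f\in\F$ with $f\leq0=f(x)$, and a number $\tau\gg(\log n/\abs{[x,\bm n]})^{1/2}$, such that
\begin{align}\label{eqn:goal}
\Prob\big(\hat f_n^-(x)\leq-\tau\big)\to1.
\end{align}
Taking $v=\bm n$ and using (\ref{eqn:union}) gives $\hat f_n^+(x)\leq\tau/2$. So $\hat f_n^-(x)$ and the midpoint are both at most $-\tau/4$ with probability tending to one. Also $\Gamma(\hat f_n^+)=\Gamma(\hat f_n^-)$ by reflection. Hence $\Gamma(T)\geq\tau/(8\omega(f,x))$ for all three estimators and large $n$.

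\smallskip
\noindent\textbf{(Part 1: lower bound).} Let $x=N\bm1$, $m=\lfloor\sqrt N\rfloor$ and
\begin{align*}
f(y)\equiv-\ind\big\{y\leq x,\ \abs{[y,x]}>m\big\}.
\end{align*}
Then $f\in\F$. By (\ref{eqn:flat}) and (\ref{eqn:divisor}),
\begin{align*}
\omega(f,x)\leq D(m)^{-1/2}\leq Cm^{-1/2}(\log n)^{-(d-1)/2}.
\end{align*}
Let $R=\lceil A(\log\log n)^{1/d}\rceil$, where $A$ is a large constant depending on $d$. It suffices to prove (\ref{eqn:goal}) with $\tau=2^{-2d-1}m^{-1/2}2^{-dR}$. For each $u\leq x$ we must find $v\geq x$ with $\bar Y|_{[u,v]}\leq-\tau$.

Suppose first that $\abs{[u,x]}>2^dm$. For at least a fraction $2^{-d}$ of the points $y\in[u,x]$, every side of $[y,x]$ is at least half the corresponding side of $[u,x]$. At these points $f(y)=-1$. By (\ref{eqn:union}), $\bar Y|_{[u,x]}\leq-2^{-d-1}\leq-\tau$ for large $n$.

Suppose next that $\abs{[u,x]}\leq2^dm$. Put $J=\lceil\log_2m\rceil+2d$. Then $u$ belongs to one of the sets
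\begin{align*}
\mathcal U_j\equiv\{u\leq x:x_k-u_k+1\leq2^{j_k}\text{ for all }k\},\qquad j\in\Z_{\geq0}^d,\quad\pnorm j1=J.
\end{align*}
There are at most $(J+1)^{d-1}$ such $j$. Fix one. For $l\in\{R+1,\ldots,2R\}^d$, let $v(l)$ be the point for which $[x,v(l)]$ has sides $2^{j_k+l_k}$. It lies in $\Lat$ for large $n$. Put $b_l=\abs{[x,v(l)]}=2^{J+\pnorm l1}$ and
\begin{align*}
G_l\equiv b_l^{-1/2}\xi\big([x,v(l)]\big),\qquad
E_l\equiv b_l^{-1/2}\max_{u\in\mathcal U_j}\big\lvert\xi\big([u,v(l)]\setminus[x,v(l)]\big)\big\rvert.
\end{align*}
We have $\mathrm{Cov}(G_l,G_{l'})=2^{-\pnorm{l-l'}1/2}$. By Lemma \ref{lem:persistence}, $\Prob(\min_lG_l\geq-2)\leq(\log n)^{-d}$ if $A$ is large enough.

The set $[u,v(l)]\setminus[x,v(l)]$ is the disjoint union, over nonempty $I\subset\{1,\ldots,d\}$, of the blocks
\begin{align*}
\{y:\ u_k\leq y_k<x_k\text{ for }k\in I,\ \ x_k\leq y_k\leq v(l)_k\text{ for }k\notin I\}.
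\end{align*}
Each has one corner that does not depend on $u$, and at most $2^{-R}b_l$ points. Lemma \ref{lem:wichura} gives $\E E_l\leq4^d2^{-R/2}$. Also $E_l$ is a Lipschitz function of $\xi$ with constant $2^{(d-R)/2}$. By Gaussian concentration, $\Prob(E_l>1)\leq\exp(-2^{R-d-3})$ for large $n$.

Since $2^R\gg\log\log n$, we may take a union bound over $j$ and $l$. With probability tending to one, every $j$ has an $l$ with $G_l\leq-2$ and $E_l\leq1$. For this $l$ and all $u\in\mathcal U_j$, we have $\xi([u,v(l)])\leq-b_l^{1/2}$ and $\abs{[u,v(l)]}\leq2^db_l$. As $f\leq0$,
\begin{align*}
\bar Y|_{[u,v(l)]}\leq-2^{-d}b_l^{-1/2}\leq-2^{-d-J/2-dR}\leq-\tau.
\end{align*}

\smallskip
\noindent\textbf{(Part 2).} Here $n=2^{4r}$. Let $x=(2,\ldots,2,1,1)$, so that $\abs{[\bm1,x]}=\abs{[x,\bm n]}=4^r$. Let
\begin{align*}
f(y)\equiv-n\,\ind\big\{y\leq x,\ \abs{[y,x]}>2^r\big\}.
\end{align*}
At least half of the points $u\leq x$ differ from $x$ in at most $r$ coordinates, and $f$ vanishes at these points. Hence $\omega(f,x)\leq2^{1/2-r}$. Let $R=\lceil A\sqrt r\rceil$ for a large absolute constant $A$, and let $\tau=2^{-r/2-R}$. Then $\tau/\omega(f,x)\geq n^{1/8-o(1)}$, so it remains to prove (\ref{eqn:goal}).

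If $\abs{[u,x]}>2^r$, then $\bar f|_{[u,x]}\leq-n/4^r=-4^r$. By (\ref{eqn:union}), $\bar Y|_{[u,x]}\leq-\tau$ for large $r$.

If $\abs{[u,x]}\leq2^r$, let $v(l)=(2,\ldots,2,2^{l_1},2^{l_2})$ for $l\in\{1,\ldots,R\}^2$. The standardized sums of the errors over $[u,v(l)]$ have covariance $2^{-\pnorm{l-l'}1/2}$. Apply Lemma \ref{lem:persistence} with $h=2$, and take a union bound over the at most $4^r$ points $u$. For $A$ large, with probability tending to one, every such $u$ has an $l$ with
\begin{align*}
\bar Y|_{[u,v(l)]}\leq\bar\xi|_{[u,v(l)]}\leq-2\abs{[u,v(l)]}^{-1/2}\leq-\tau.
\end{align*}
This proves (\ref{eqn:goal}). \qed

\subsection{Proof of Theorem \ref{thm:impossible}}

\noindent\textbf{(Part 1).} Let $x=(d,1,\ldots,1)$, $\delta=\sqrt{\log d}/4$ and $s=\lfloor d^{1/4}\rfloor$. For $S\subset\{2,\ldots,d\}$ with $\abs S=s$, define
\begin{align*}
f\equiv\delta\,\ind_{[x,\bm n]},\qquad f'\equiv f-\delta\,\ind_{\{x\}},\qquad g_S\equiv f'-\delta\,\ind_{\{x+e_k:k\in S\}}.
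\end{align*}
All of these are monotone. By (\ref{eqn:flat}), $\omega(f,x)\leq1$ and $\omega(g_S,x)\leq(s+1)^{-1/2}\leq d^{-1/8}$.

Suppose $\Gamma(T)\leq\delta/4$, and let $\mathcal E=\{T(x)\geq\delta/2\}$. Markov's inequality gives $\Prob_f(\mathcal E)\geq1/2$. By the Cauchy--Schwarz inequality, $\Prob_f(\mathcal E)^2\leq e^{\delta^2}\Prob_{f'}(\mathcal E)$. Hence $\Prob_{f'}(\mathcal E)\geq d^{-1/16}/4$.

By Lemma \ref{lem:mixture}, the average of the laws $\Prob_{g_S}$ is within $O(d^{-7/32})$ of $\Prob_{f'}$ in total variation. So for large $d$, some $S$ has $\Prob_{g_S}(\mathcal E)\geq d^{-1/16}/8$. Since $g_S(x)=0$,
\begin{align*}
\Gamma(T)\geq\frac\delta2\cdot\frac{d^{-1/16}}8\cdot d^{1/8}>\frac\delta4
\end{align*}
for large $d$, a contradiction.

\smallskip
\noindent\textbf{(Part 2).} Let $n=2m+1$, $B=\{(i,m+1-i):1\leq i\leq m\}$ and $A=-B$. The design is $A\cup\{0\}\cup B$, and $x=0$. A function on it is monotone exactly when $\max_Af\leq f(0)\leq\min_Bf$. Let $s=\lfloor\sqrt m/4\rfloor$. For sets $S$ of size $s$ define
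\begin{align*}
g_S\equiv\ind_{B\setminus S}\quad(S\subset B),\qquad f_S\equiv\ind_{B\cup\{0\}\cup S}\quad(S\subset A).
\end{align*}
Then $g_S(0)=0$ and $f_S(0)=1$. By (\ref{eqn:flat}), all these functions have modulus at most $s^{-1/2}$ at $0$.

By Lemma \ref{lem:mixture}, the uniform mixtures of the $\Prob_{g_S}$ and of the $\Prob_{f_S}$ are within $0.18$ in total variation of the Gaussian laws with means $\ind_B$ and $\ind_{B\cup\{0\}}$, respectively. These two laws are at distance $2\Phi(1/2)-1<0.39$, where $\Phi$ is the standard normal distribution function. So the two mixtures are at distance at most $3/4$. Since $\abs{T(0)}+\abs{T(0)-1}\geq1$, the two average risks sum to at least $1/4$. Hence $\Gamma(T)\geq\sqrt s/8$. \qed

\section{Remaining proofs}\label{sec:remaining}

\begin{proof}[Proof of Lemma \ref{lem:modulus}]
(1) Let $\theta\geq f(x)$. If $g\in\F$ and $g(x)=\theta$, then $g(v)\geq\theta$ for all $v\geq x$. Hence $\pnorm{g-f}2\geq\Delta(\theta)$. Equality holds for the monotone function that equals $f\vee\theta$ on $\{v\geq x\}$ and $f$ elsewhere. On $[f(x),\infty)$ the function $\Delta$ increases continuously and strictly from $0$ to $\infty$, which identifies $\omega_+$. The other side is symmetric.

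(2) Let $h\in\F$ with $\pnorm{h-g}2\leq\sigma$. Then $(h+f)/2\in\F$ is within distance $\sigma$ of $f$, so $\abs{h(x)-f(x)}\leq2\omega(f,x)$. Also $\abs{g(x)-f(x)}\leq\omega(f,x)$.

(3) By (1), the supremum in (\ref{def:modulus}) is attained at some $g$ with $\pnorm{g-f}2=\sigma$. The two risks sum to at least
\begin{align*}
\omega(f,x)\int\mathrm d\Prob_f\wedge\mathrm d\Prob_g=2\Phi(-1/2)\,\omega(f,x),
\end{align*}
and $\Phi(-1/2)>0.3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Let $x\leq x'$. Starting from the game at $x$, first restrict the minimizing player to $v\geq x'$, and then allow the maximizing player every $u\leq x'$. Neither change decreases the value, so $\tilde f_n(x)\leq\tilde f_n(x')$.

Taking $p$ to be a point mass in the max-min form of (\ref{def:val}) gives $\tilde f_n\geq\hat f_n^-$. Taking $q$ to be a point mass in the min-max form gives $\tilde f_n\leq\hat f_n^+$. For $d=1$ both bounds equal the LSE \cite{RWD}.

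Finally, $\tilde f_n(x)$ is the least $t$ for which some probability vector $q$ satisfies $\sum_vq_v\bar Y|_{[u,v]}\leq t$ for all $u\leq x$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

The first two lemmas are classical. They follow by applying Doob's $L_2$ inequality, and the dominated ergodic theorem in $L_2$, once in each coordinate.

\begin{lemma}[\cite{Wichura}]\label{lem:wichura}
Let $(\zeta_z)$ be independent centered variables indexed by a finite block of $\Z^d$. Then $\E\max_u(\sum_{z\leq u}\zeta_z)^2\leq4^d\sum_z\E\zeta_z^2$.
\end{lemma}

\begin{lemma}[{\cite[Chapters 1 and 6]{Krengel}}]\label{lem:ergodic}
Let $(W_a)_{a\in\Z^d}$ be a nonnegative stationary random field. Then $\E\sup_{b\geq0}(\bar W|_{[0,b]})^2\leq4^d\,\E W_0^2$.
\end{lemma}

Gaussian concentration is used in the following form \cite[Theorem 5.6]{BLM}. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Prob(\pm(F-\E F)\geq t)\leq e^{-t^2/(2L^2)}$ for $t>0$.

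\begin{lemma}\label{lem:persistence}
Let $(G_l)$ be a centered Gaussian family indexed by a cube with $R^h$ points in $\Z^h$, with $\mathrm{Cov}(G_l,G_{l'})=2^{-\pnorm{l-l'}1/2}$. There is an absolute constant $c_0>0$ such that $\Prob(\min_lG_l\geq-2)\leq\exp(-c_0(R/6)^h)$.
\end{lemma}
\begin{proof}
The row sums of the covariance matrix are at most $(\sum_{i\in\Z}2^{-\abs i/2})^h\leq6^h$, so its operator norm is at most $6^h$. Hence $F\equiv\sum_l(-G_l-2)_+$ is a $(6R)^{h/2}$-Lipschitz function of a standard Gaussian vector. Its mean is $\mu R^h$, where $\mu=\E(-G_l-2)_+>0$ is an absolute constant. The event in question is $\{F=0\}$. By Gaussian concentration, it has probability at most $\exp(-\mu^2(R/6)^h/2)$.
\end{proof}

\begin{lemma}[cf. \cite{Baraud}]\label{lem:mixture}
Let $\delta\in\R$, and let $Q$ be the average of $\mathcal N(\delta\ind_S,I_m)$ over all $S\subset\{1,\ldots,m\}$ of size $s$. The total variation distance between $Q$ and $\mathcal N(0,I_m)$ is at most
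\begin{align*}
\tfrac12\Big(\exp\big(s^2(e^{\delta^2}-1)/m\big)-1\Big)^{1/2}.
\end{align*}
\end{lemma}
\begin{proof}
The $\chi^2$ divergence equals $\E e^{\delta^2\abs{S\cap S'}}-1$, where $S$ and $S'$ are independent and uniform. The hypergeometric variable $\abs{S\cap S'}$ is dominated in convex order by the binomial law with parameters $s$ and $s/m$ \cite[Theorem 4]{Hoeffding}. Hence the divergence is at most $(1+s(e^{\delta^2}-1)/m)^s-1$. The total variation distance is at most half the square root of the divergence.
\end{proof}

\end{document}
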